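# The Sharp Cost of Nonnegative Components in Infimal Convolution Regularization for SPECT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infimal convolution model of Wu, Li, Zeng, Xu and Krol writes a SPECT image as a sum of two components and constrains only the sum to be nonnegative. Its dynamic EM-type preconditioner, however, is positive definite only while each component is positive. We determine the cost of this discrepancy. Consider an $N^d$ grid with $d\ge2$, a weight ratio $t$, and images whose maximum is at most $R$ times their minimum. Requiring nonnegative components multiplies the penalty, in the worst case, by a factor of exact order
$$1+\frac{(R-2)_+}{R-1}\min\{t,N/t\}.$$
The factor is bounded up to the contrast $2:1$ and reaches order $\sqrt N$ beyond it. In one dimension the sharp factor is $2$.

For a three-dimensional phantom with cold lesions, the identity system matrix, and Poisson data, in a stated range of counts and weights, the contrast recovery coefficient tends to $1$ in the original model and to $\min\{1,1/(R-1)\}$ with nonnegative components. For $d\ge2$ and every injective system matrix, we give noise-free data and small weights for which the dynamic algorithm, started at a positive point with equal primal steps of size at most one, keeps its normalized objective above $c\sqrt N$ times the optimum.

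*Mathematics subject classification:* 68U10, 65K10, 46B70.

*Key words:* SPECT, Infimal convolution, Nonnegativity, EM preconditioner, Lower bound.

## 1. Introduction

This article determines how much infimal convolution regularization loses when both of its components must be nonnegative. The answer sets a limit on the convergence theory of Wu, Li, Zeng, Xu and Krol [16].

Total variation (TV) [12] preserves edges but turns smooth transitions into staircases. Chambolle and Lions [5] proposed to write the image as $f_1+f_2$ and to penalize first derivatives of $f_1$ and second derivatives of $f_2$. This penalty, called ICTV, and its relatives are discussed in [2, 3, 14]. It was applied to single photon emission computed tomography (SPECT) in [16] and evaluated on Monte Carlo data in [17].

The model in [16] imposes $f_1+f_2\ge0$. Following [9], its solver uses a preconditioner modelled on the expectation maximization (EM) algorithm [10, 15], with one diagonal block built from each component. Convergence is proved when the preconditioner is eventually frozen [16, Theorem 5.2]. The experiments update it at every step [16, Algorithm 4.1], which requires $f_1>0$ and $f_2>0$ throughout.

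Our first question is whether this extra restriction changes the penalty. In interpolation theory, this is the comparison of a $K$-functional with its restriction to a cone [4]. For function lattices the two agree, but derivative seminorms are not lattice norms. Two related results point in opposite directions. Ponce and Spector [11] write any $W^{k,1}$ function as a difference of nonnegative functions with controlled norms. On the other hand, one-sided approximation is governed by moduli of smoothness that detect isolated values [13]. Neither result treats a nonnegative sum with two different penalties, and we know of no earlier quantitative comparison for ICTV. We give matching upper and lower bounds in the grid size, the weight ratio and the contrast simultaneously.

Our second question is whether the restriction is visible in reconstructions and in the algorithm. We show that it is, by the following mechanism. A nonnegative $f_1$ of small variation cannot much exceed the background level. A smooth nonnegative $f_2$ cannot much exceed the level of nearby cold lesions. Hence, up to controlled errors,
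$$\text{hot level}\ \le\ \text{background level}+\text{lesion level}.$$
Signed components are free of this obstruction. In particular, the convergence theorem of [16] cannot be extended to the dynamic algorithm, however small the step sizes are.

Section 2 defines the two models. Section 3 compares their penalties in dimension at least two, and Section 4 treats dimension one. Section 5 studies cold lesions under Poisson noise. Section 6 gives the lower bound for the algorithm, and Section 7 concludes.

## 2. The Joint and Split Models

Let $\Omega:=\{1,\dots,N\}^d$ with $N\ge2$. Thus $d$ denotes the spatial dimension. Set $D_jv(x):=v(x)-v(x-e_j)$ if $x_j\ge2$, and $D_jv(x):=0$ otherwise. Define
$$B_1v:=(D_jv)_j,\qquad B_2v:=(-D_i^\top D_jv)_{i,j},\qquad V_i(v):=\sum_{x\in\Omega}|B_iv(x)|,$$
where $|\cdot|$ is the Euclidean norm. For $d=3$ these are the penalties of [16] on a cubic grid, including their boundary terms. In one variable, $D^\top w$ equals $-w(2)$ at $1$, equals $w(x)-w(x+1)$ for $1<x<N$, and equals $w(N)$ at $N$. Therefore
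$$w(x)=\sum_{y\ge x}D^\top w(y)\quad(x\ge2),\qquad \big|\|D^\top w\|_1-\|Dw\|_1\big|\le|w(1)|+|w(N)|. \tag{2.1}$$

A system matrix is a nonnegative matrix $A$ with positive column sums $s:=A^\top1$. Given data $g\ge0$ and parameters $\gamma,\lambda_1,\lambda_2>0$, put
$$\Psi(f):=\langle Af,1\rangle-\langle\ln(Af+\gamma),g\rangle,$$
$$J(f_1,f_2):=\Psi(f_1+f_2)+\lambda_1V_1(f_1)+\lambda_2V_2(f_2).$$
The *joint model*, which is the model of [16], minimizes $J$ subject to $f_1+f_2\ge0$. The *split model* minimizes $J$ subject to $f_1\ge0$ and $f_2\ge0$. Both have solutions by coercivity, after normalizing the mean of $f_1$ in the joint model.

With $t:=\lambda_2/\lambda_1$, the corresponding penalties of an image $f\ge0$ are
$$I_t(f):=\min_{v}\{V_1(f-v)+tV_2(v)\},\qquad I_t^+(f):=\min_{0\le v\le f}\{V_1(f-v)+tV_2(v)\}.$$
For $1<R<\infty$, let $\mathcal F_R$ consist of the nonconstant images $f\ge0$ with $\max f\le R\min f$. Let $\mathcal F_\infty$ consist of all nonconstant $f\ge0$. We study
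$$\rho_d(N,t,R):=\sup_{f\in\mathcal F_R}\frac{I_t^+(f)}{I_t(f)}\ \ge1,$$
and write
$$\delta:=\frac{(R-2)_+}{R-1},\qquad \delta:=1\ \text{ if }R=\infty.$$
The mean of $v$ over a set $X$ is $m_X(v)$. Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$.

## 3. Sharp Comparison of the Penalties

We begin with the upper bound. To handle the boundary, extend each $v$ to a function $\tilde v$ on $\mathbb Z^d$ that is $2N$-periodic and invariant under $x_i\mapsto1-x_i$ in every variable. Let $\partial_j$ be the backward difference. With all sums taken over one period, set
$$W_1(v):=\sum_j\|\partial_j\tilde v\|_1,\qquad W_2(v):=\sum_{i,j}\|\partial_i\partial_j\tilde v\|_1,\qquad Z(v):=\max_{i,j,y}\sum_{x:\,x_i=y}|\partial_j\tilde v(x)|.$$

**Lemma 3.1.** *We have $V_1\asymp W_1$ and $V_2\asymp W_2+Z$. Moreover, $V_2\le CV_1$ and $V_1\le CNV_2$.*

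*Proof.* Reflection gives
$$\|\partial_j\tilde v\|_1=2^d\|D_jv\|_1,\qquad \|\partial_j^2\tilde v\|_1=2^d\|D_j^\top D_jv\|_1,$$
and $\|\partial_i\partial_j\tilde v\|_1=2^d\|D_iD_jv\|_1$ for $i\ne j$. Thus $V_1\asymp W_1$. The second relation in (2.1) yields $V_2\le C(W_2+Z)$ and $W_2\le C(V_2+Z)$.

We next show that $Z\le CV_2$. By the first relation in (2.1), the $\ell^1$ norm of $D_jv$ on a slice $x_i=y\ge2$ is at most $\|D_i^\top D_jv\|_1$. On the slice $x_i=1$, the function $D_iv$ vanishes, while for $j\ne i$,
$$(D_jv)|_{x_i=1}=(D_jv)|_{x_i=2}-D_j\big((D_iv)|_{x_i=2}\big).$$
Both slices on the right have already been bounded. This proves the second equivalence. Finally, $V_2\le CV_1$ because each $D_i^\top$ has $\ell^1$ operator norm at most $2$, and $V_1\le CNV_2$ because $W_1\le2dNZ$. □

The next lemma adapts the classical averaging argument for $K$-functionals [8].

**Lemma 3.2.** *For $1\le t\le N$ there is a linear operator $K$ such that, for every $f$, $\min f\le Kf\le\max f$ and*
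$$V_1(f-Kf)+tV_2(Kf)\le CI_t(f).$$

*Proof.* Let $\ell:=\lfloor t\rfloor$, and let $Kv(x)$ be the mean of $\tilde v$ over $x+\{-\ell,\dots,\ell\}^d$. This averaging preserves the reflection symmetries and does not increase $W_1$, $W_2$ or $Z$.

A difference of its kernel has $\ell^1$ norm $2/(2\ell+1)$. Also, $2\ell+1$ consecutive slices cover a period at most twice. These two facts give
$$W_2(Kv)+Z(Kv)\le CW_1(v)/\ell.$$
Writing a translation as a sequence of unit steps gives $W_1(v-Kv)\le\ell W_2(v)$. By Lemma 3.1,
$$V_1(v-Kv)+tV_2(Kv)\le C\min\{V_1(v),tV_2(v)\}.$$
Apply this to the two components of an optimal decomposition of $f$ and add. □

**Proposition 3.1.** *For all $d\ge1$, $N\ge2$, $t>0$ and $1<R\le\infty$,*
$$\rho_d(N,t,R)\le C\big(1+\delta\min\{t,N/t\}\big).$$

*Proof.* Lemma 3.1, applied to an optimal decomposition, gives $tV_2(f)\le C(1+t)I_t(f)$ and $V_1(f)\le C(1+N/t)I_t(f)$. In particular, $I_t(f)>0$ for nonconstant $f$, and
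$$\min\{V_1(f),tV_2(f)\}\le C\big(1+\min\{t,N/t\}\big)I_t(f). \tag{3.1}$$
If $t\notin[1,N]$, the choices $v=0$ and $v=f$ finish the proof.

Otherwise, let $f\in\mathcal F_R$, $a:=\min f$ and $v:=(1-\delta)(Kf-a)$. Since $1-\delta=\min\{1,1/(R-1)\}$, we have $0\le v\le a$. Hence both $v$ and $v+\delta(f-a)$ lie between $0$ and $f$. Using the better of these two competitors gives
$$I_t^+(f)\le(1-\delta)\big(V_1(f-Kf)+tV_2(Kf)\big)+\delta\min\{V_1(f),tV_2(f)\}.$$
Now apply Lemma 3.2 and (3.1). □

We next construct the phantom for the lower bound. Let $d\ge2$. Fix once and for all a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$. Set $S(x):=\chi(x_1/N)$.

Take odd integers $r,h$ with $3\le3r\le h\le N/2$. Place $\nu:=\lfloor N/(2h)\rfloor^d$ disjoint cubes of side $h$, called cells, in $\{x\in\Omega:x_1>N/2\}$. We distinguish three regions:

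- the background $G:=\{x\in\Omega:x_1\le N/4\}$;
- the lesions $L$, the union of the central cubes of side $r$ of the cells;
- the hot region $H$, the union of the cells with $L$ removed.

Then $|G|,|H|\ge cN^d$ and $|L|=\nu r^d\asymp(Nr/h)^d$. For $0\le a<b$, define
$$f^\dagger:=a+(b-a)(S-1_L). \tag{3.2}$$
This image equals $a$ on $G\cup L$ and $b$ on $H$. We have $|B_2S|\le CN^{-2}$ in the interior of $\Omega$ and $|B_2S|\le CN^{-1}$ on its faces. Consequently,
$$V_2(S)\le CN^{d-2},\qquad V_1(1_L)\le C|L|/r. \tag{3.3}$$

The second estimate below is a discrete relative of the boundedness of planar functions with bounded Hessian [6]. It is the step that needs $d\ge2$.

**Lemma 3.3.** *Every $v:\Omega\to\mathbb R$ satisfies*
$$|m_H(v)-m_G(v)|\le\frac{CV_1(v)}{N^{d-1}},\qquad |m_H(v)-m_L(v)|\le\frac{Cr^2V_2(v)}{|L|}.$$

*Proof.* Averaging over one coordinate at a time gives $\|v-m_\Omega(v)\|_1\le N\sum_j\|D_jv\|_1$. This proves the first estimate.

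For the second, identify a cell with $\{1,\dots,h\}^d$. Let $\pi$ be the uniform probability vector on $\{1,\dots,h\}$, let $\pi_r$ be the uniform probability vector on its central $r$ points, and put $\zeta:=\pi_r-\pi$. The entries of $\pi$ and $\zeta$ have modulus at most $1/r$. By symmetry, $\zeta$ annihilates affine sequences. Summing by parts once and then twice gives, for any sequence $y$,
$$\sum_i\zeta_iy_i=\sum_{i=2}^h\alpha_i(y_i-y_{i-1})=\sum_{i=2}^{h-1}\alpha_i'(y_{i+1}-2y_i+y_{i-1}),$$
where $\alpha_i:=\sum_{j\ge i}\zeta_j$ and $\alpha_i':=\sum_{j>i}\alpha_j$. Thus $|\alpha_i|\le1$ and $|\alpha_i'|\le h$.

Expand $\pi_r^{\otimes d}-\pi^{\otimes d}$ into $2^d-1$ tensor products of $\pi$ and $\zeta$, and pair each with $v$.

- If $\zeta$ occurs once, sum by parts twice in that variable. The resulting second differences have coefficients at most $h\cdot h^{1-d}\le r^{2-d}$.
- If $\zeta$ occurs at least twice, sum by parts once in each of two such variables. The resulting mixed differences have coefficients at most $r^{2-d}$.

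All stencils lie inside the cell. Averaging over the cells and using Lemma 3.1, we obtain
$$|m_L(v)-m_{H\cup L}(v)|\le Cr^{2-d}W_2(v)/\nu\le Cr^2V_2(v)/|L|.$$
The left side equals $(1-(r/h)^d)|m_L(v)-m_H(v)|$, and $r/h\le1/3$. □

Define $\Delta(f):=m_H(f)-m_G(f)-m_L(f)$. If $f=f_1+f_2$ with $f_1,f_2\ge0$, we may discard the terms $-m_L(f_1)$ and $-m_G(f_2)$. Lemma 3.3 then gives our central inequality,
$$\Delta(f)\le m_H(f_1)-m_G(f_1)+\frac{Cr^2V_2(f_2)}{|L|}\le C\left(\frac{V_1(f_1)}{N^{d-1}}+\frac{r^2V_2(f_2)}{|L|}\right). \tag{3.4}$$
For the phantom, $\Delta(f^\dagger)=b-2a$.

**Theorem 3.1.** *For $d\ge2$ and all $N\ge2$, $t>0$ and $1<R\le\infty$,*
$$\rho_d(N,t,R)\asymp1+\delta\min\{t,N/t\}.$$

*Proof.* The upper bound is Proposition 3.1. Since $\rho_d\ge1$, it suffices to prove the lower bound for $R>2$, $1\le t\le N$ and $N\ge6^d$.

Take $r=1$, and let $h$ be the largest odd integer not exceeding $\frac12(N^2/t)^{1/d}$. Then $3\le h\le N/2$ and $|L|\asymp tN^{d-2}$. Choose $b>0$ and $a=b/R$, so that $f^\dagger\in\mathcal F_R$ and $b-2a=\delta(b-a)$. By (3.3),
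$$I_t(f^\dagger)\le(b-a)\big(V_1(1_L)+tV_2(S)\big)\le C(b-a)tN^{d-2}.$$
By (3.4), applied to an optimal nonnegative decomposition,
$$I_t^+(f^\dagger)\ge c\delta(b-a)\min\{N^{d-1},t|L|\}.$$
The quotient is at least $c\delta\min\{N/t,t\}$. □

By (3.1), for fixed $R>2$ these phantoms satisfy $I_t^+(f^\dagger)\asymp\min\{V_1(f^\dagger),tV_2(f^\dagger)\}$, with constants depending on $R$. On them, two nonnegative components do no better than a single component, up to a constant factor.

The theorem also identifies how negative the components must be allowed to become.

**Corollary 3.1.** *Let $d\ge2$, $0\le a<b$ and $\kappa\ge0$. Consider the penalty obtained by requiring $f_1,f_2\ge-\kappa$. Its ratio to $I_t$ is bounded uniformly in $N$, $t$ and nonconstant images with values in $[a,b]$ if and only if $2\kappa\ge b-2a$.*

*Proof.* This penalty is $I_t^+(f+2\kappa)$, whereas $I_t(f+2\kappa)=I_t(f)$. Apply Proposition 3.1 and the preceding construction with the levels $a+2\kappa$ and $b+2\kappa$. □

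## 4. The One-dimensional Case

In dimension one, any decomposition can be made nonnegative without increasing its second-order penalty.

**Lemma 4.1.** *Let $d=1$ and $f=f_1+f_2\ge0$. There is a function $v$ with*
$$0\le v\le f,\qquad V_1(f_2-v)\le V_1(f_1),\qquad V_2(v)\le V_2(f_2).$$

*Proof.* Choose $1=p_0\le q_1<p_1<\dots<q_\nu\le p_\nu=N$ so that $f_2$ is nonincreasing on each $[p_{j-1},q_j]$ and nondecreasing on each $[q_j,p_j]$. Call these intervals runs. On each run, our function $v$ will be obtained from $f_2$ by adding a constant and truncating from below and above.

Any such $v$ satisfies $V_2(v)\le V_2(f_2)$. Indeed, $V_2(v)$ is the variation of the sequence $(0,Dv(2),\dots,Dv(N),0)$. It therefore equals twice the integral over $y>0$ of the total number of components of $\{Dv>y\}$ and $\{Dv<-y\}$. We have $\{Dv>y\}\subset\{Df_2>y\}$. Each component of the larger set belongs to one run and meets the smaller set in an interval, since truncation changes slopes only at the two ends of a run. The same holds for negative slopes, so the number of components does not increase.

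Moreover, $V_1(f_2-v)$ is the sum over the runs of the *loss* $\operatorname{osc}f_2-\operatorname{osc}v$. We construct $v$ in three steps while keeping track of this loss.

*Step 1: each valley.* Fix $j$ and write $q=q_j$. Let $T^\pm$ be the two runs at $q$, with outer endpoints $p^\pm$. Put
$$u^\pm:=f_1(q)-\min_{T^\pm}f_1,\qquad w^\pm:=f_1(p^\pm)-\min_{T^\pm}f_1,\qquad Y:=\min\{f(q),\max(u^+,u^-)\}.$$
On $T^\pm$ define
$$v_j:=f(q)-Y+\big(f_2-f_2(q)-(u^\pm-Y)_+\big)_+.$$
Then $v_j\ge0$. On $T^\pm$ we have both $f\ge0$ and $f\ge f(q)-u^\pm+f_2-f_2(q)$. Since $u^\pm>Y$ forces $Y=f(q)$, it follows that $v_j\le f$.

The loss $\ell^\pm$ on $T^\pm$ is at most $(u^\pm-Y)_+$, and
$$f(p^\pm)-v_j(p^\pm)=w^\pm-u^\pm+Y+\ell^\pm.$$
Hence the loss and this endpoint gap together are at most $w^\pm+|u^\pm-Y|$. As $0\le Y\le\max(u^+,u^-)$,
$$|u^+-Y|+|u^--Y|\le u^++u^-.$$
The variation of $f_1$ on $T^\pm$ is at least $u^\pm+w^\pm$. Sum over all valleys, and bound the mismatch at each peak by its two endpoint gaps. This gives
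$$\text{total loss}+\sum_{j<\nu}|v_j(p_j)-v_{j+1}(p_j)|\le V_1(f_1). \tag{4.1}$$

*Step 2: lowering.* Subtract from each $v_j$ a constant $y_j\in[0,v_j(q_j)]$. This leaves the losses unchanged. Among the choices that preserve (4.1), take one maximizing $\sum_jy_j$, which exists by compactness. Keep the names $v_j$.

We claim that $v_{j+1}(q_{j+1})\le v_j(p_j)$. Otherwise $v_{j+1}$ is everywhere larger than $v_j(p_j)\ge0$. Lowering it slightly reduces the mismatch at $p_j$ by the amount lowered, and increases the mismatch at $p_{j+1}$ by no more. This contradicts maximality. Symmetrically, $v_j(q_j)\le v_{j+1}(p_j)$.

*Step 3: joining.* At each interior peak, truncate the higher of the two adjacent runs at the peak value of the lower one. By Step 2, no valley value changes. The pieces now form one function $v$ with $0\le v\le f$. The additional loss equals the total mismatch, so (4.1) gives $V_1(f_2-v)\le V_1(f_1)$. □

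**Theorem 4.1.** *We have $\rho_1(N,t,R)\le2$ for all $N,t,R$. For every fixed $d\ge1$, $t\ge2$ and $R>1$,*
$$\liminf_{N\to\infty}\rho_d(N,t,R)\ge2.$$

*Proof.* Lemma 4.1 gives $V_1(f-v)+tV_2(v)\le2V_1(f_1)+tV_2(f_2)$, which proves the first assertion.

For the second, fix an integer $h\ge2$ and a number $a>1/(R-1)$. Consider the sawtooth
$$f(x):=\big(a-\lfloor x_1/h\rfloor\big)+x_1/h,$$
which belongs to $\mathcal F_R$. The displayed decomposition gives $I_t(f)\le N^d/h+CtN^{d-1}$.

Let $0\le v\le f$, and restrict both functions to a line in the first coordinate direction. Put $z:=\operatorname{sign}Df$ on $\{2,\dots,N\}$. The partial sums of $z-(1-2/h)$ have modulus at most $2$. By (2.1),
$$|\langle z,Dv\rangle|\le|v(N)-v(1)|+2\|D^\top Dv\|_1\le a+1+t\|D^\top Dv\|_1.$$
Therefore
$$\|D(f-v)\|_1+t\|D^\top Dv\|_1\ge\|Df\|_1-a-1=2(1-1/h)N/h+O(1).$$
Summing over the lines gives $\liminf_N I_t^+(f)/I_t(f)\ge2(1-1/h)$. Let $h\to\infty$. □

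Thus the constant $2$ is sharp in dimension one. In every dimension, the two penalties can differ at arbitrarily low contrast.

## 5. Contrast Recovery of Cold Lesions

We now compare reconstructions from noisy data. Let $d=3$, and fix $0<a<b$, $\gamma>0$ and $M\ge1$. Constants in this section may depend on these four numbers. Assume that $A$ has at most $MN^3$ rows and that its column sums lie in $[1/M,1]$.

Let $f^\dagger$ be the phantom (3.2) and put $\bar g:=Af^\dagger+\gamma$. For an exposure $n>0$, let the counts $ng_i$ be independent Poisson variables with means $n\bar g_i$. Thus $\Psi$ is the negative log-likelihood divided by $n$, up to a constant. Set
$$\sigma:=\sqrt{(\ln N)/n},\qquad \xi:=A^\top(g/\bar g-1).$$
We bound the noise by the spectral method used for TV in [7].

**Lemma 5.1.** *There is $C_0\ge1$ such that, if $C_0\sigma\le1$, the following event $\mathcal E$ has probability at least $1-CN^{-2}$:*
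$$|\langle\xi,v-m_\Omega(v)\rangle|\le\tfrac12C_0\sigma\min\{V_1(v),\sqrt N\,V_2(v)\}\quad\text{for all }v,$$
$$|\langle\xi,1\rangle|\le C_0\sigma N^{3/2},\qquad \|\xi\|_\infty\le\tfrac12C_0\sigma,\qquad \langle g,1\rangle\le CN^3.$$

*Proof.* For a fixed vector $w$, we have $\langle\xi,w\rangle=\sum_ic_i(ng_i-n\bar g_i)$ with $c_i=(Aw)_i/(n\bar g_i)$. Since $\bar g\ge aA1$ and $(Aw)_i^2\le(A1)_i(A(w^2))_i$,
$$\max_i|c_i|\le\frac{\|w\|_2}{na},\qquad \operatorname{Var}\langle\xi,w\rangle\le\frac{\|w\|_2^2}{na}.$$
Bernstein's inequality [1, Chapter 2] states that the modulus of such a sum exceeds $\sqrt{2u\operatorname{Var}}+u\max_i|c_i|$ with probability at most $2e^{-u}$. Taking $u=5\ln N$ and using $\sigma\le1$, we get
$$|\langle\xi,w\rangle|\le C\sigma\|w\|_2 \tag{5.1}$$
with probability at least $1-2N^{-5}$.

Let $\Lambda:=\sum_jD_j^\top D_j$, with pseudoinverse $\Lambda^+$. Its orthonormal eigenvectors are the normalized products $\prod_j\cos(\pi l_j(x_j-\frac12)/N)$, for $l\in\{0,\dots,N-1\}^3$. The eigenvalue at $l$ is at least $4|l|^2/N^2$. The eigenvector is bounded by $CN^{-3/2}$, and its differences by $C|l|N^{-5/2}$. Hence
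$$\|\Lambda^+1_{\{x\}}\|_2^2\le CN\sum_{l\ne0}|l|^{-4}\le CN,\qquad \|\Lambda^+D_j^\top1_{\{x\}}\|_2^2\le\frac CN\sum_{l\ne0}|l|^{-2}\le C.$$
Apply (5.1) to these $4N^3$ vectors, to each $1_{\{x\}}$, and to $1$. Then $y:=\Lambda^+\xi$ satisfies $\|y\|_\infty\le C\sigma\sqrt N$ and $\|D_jy\|_\infty\le C\sigma$. The identity
$$\langle\xi,v-m_\Omega(v)\rangle=\sum_j\langle D_jy,D_jv\rangle=\sum_j\langle y,D_j^\top D_jv\rangle$$
completes the bounds on $\xi$. Finally, $\langle g,1\rangle$ has mean and variance at most $CN^3$, so Chebyshev's inequality gives the last bound. □

From now on, assume that the weights are above these noise levels:
$$C_0\sigma\le1,\qquad \lambda_1\ge C_0\sigma,\qquad \lambda_2\ge C_0\sigma\sqrt N. \tag{5.2}$$
Let $\omega(y):=y-\ln(1+y)$, which is convex and satisfies $\omega(y)\ge c\min\{y^2,|y|\}$ for $y>-1$. For $f\ge0$ and $e:=f-f^\dagger$, direct calculation gives
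$$\Psi(f)-\Psi(f^\dagger)=Q(f)-\langle\xi,e\rangle,\qquad Q(f):=\sum_ig_i\,\omega\big((Ae)_i/\bar g_i\big)\ge0. \tag{5.3}$$

**Lemma 5.2.** *Assume (5.2). On $\mathcal E$, every solution $(f_1,f_2)$ of either model, with $f=f_1+f_2$, satisfies*
$$Q(f)+\tfrac12\big(\lambda_1V_1(f_1)+\lambda_2V_2(f_2)\big)\le J(f_1,f_2)-\Psi(f^\dagger)+C\big(\sigma|L|/r+\lambda_2N\big).$$

*Proof.* The derivative of $\tau\mapsto J(\tau f_1,\tau f_2)$ vanishes at $1$. This gives $\langle s,f\rangle\le\langle g,1\rangle$, and hence $|m_\Omega(e)|\le C$. Write
$$e=\big(f_1+(b-a)1_L\big)+\big(f_2-a-(b-a)S\big).$$
Apply Lemma 5.1 with $V_1$ to the first summand and with $V_2$ to the second. The mean of $e$ contributes at most $C\sigma N^{3/2}\le C\lambda_2N$. By (3.3) and (5.2),
$$\langle\xi,e\rangle\le\tfrac12\big(\lambda_1V_1(f_1)+\lambda_2V_2(f_2)\big)+C\big(\sigma|L|/r+\lambda_2N\big).$$
Substitute this into (5.3). □

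The relevant small parameter is
$$\varepsilon:=\sigma+\frac{\lambda_1}{r}+\frac{r^2}{\lambda_2}+\frac{\lambda_2N}{|L|}+\frac{|L|}{\lambda_1N^2}.$$
For example, take
$$\lambda_1=1,\qquad \lambda_2=\sqrt N,\qquad r\asymp N^{1/6},\qquad h\asymp N^{7/12},\qquad n/\ln N\to\infty. \tag{5.4}$$
Then $|L|\asymp N^{7/4}$, condition (5.2) holds for large $N$, and $\varepsilon=O(\sigma+N^{-1/6})\to0$. In this example the width of each lesion, measured in voxels, tends to infinity.

**Theorem 5.1.** *Let $A$ satisfy the assumptions of this section. On $\mathcal E$, for all weights satisfying (5.2), every solution of the split model satisfies*
$$\Delta(f)\le m_H(f_1)-m_G(f_1)+C\left(\frac{r^2}{\lambda_2}+\frac{r^2N}{|L|}\right). \tag{5.5}$$
*If also $\varepsilon\le1$, then*
$$m_H(f)\le m_G(f)+m_L(f)+C\varepsilon. \tag{5.6}$$

*Proof.* Compare with the pair $(0,f^\circ)$, where $f^\circ:=a+(b-a)S=f^\dagger+(b-a)1_L$. Since $f^\circ\ge f^\dagger$, $g\ge0$ and $s\le1$, we have $\Psi(f^\circ)-\Psi(f^\dagger)\le(b-a)|L|$. Lemma 5.2 gives
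$$Q(f)+\lambda_1V_1(f_1)+\lambda_2V_2(f_2)\le C(|L|+\lambda_2N). \tag{5.7}$$
Inserting this into the first inequality of (3.4) proves (5.5). The second inequality of (3.4) gives (5.6), because $r^2N/|L|\le\varepsilon^2$ and $\lambda_2N/(\lambda_1N^2)\le\varepsilon^2$. □

Inequality (5.5) limits what retuning the weights can achieve. Suppose that (5.2) holds, $\lambda_2\gg r^2$, $|L|\gg r^2N$ and $R=b/a>2$. If the split model recovers all three regional means, then $f_1$ must carry at least the fraction $\delta-o(1)$ of the smooth rise from $G$ to $H$. The purpose of ICTV is to keep such a rise out of the TV component.

For the identity matrix we can find the limits for both models.

**Theorem 5.2.** *Let $A=I$, and assume (5.2) and $\varepsilon\le1$. On $\mathcal E$, every solution of either model has*
$$m_G(f)=a+O(\sqrt\varepsilon),\qquad m_H(f)=b+O(\sqrt\varepsilon).$$
*Every solution of the joint model has*
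$$m_L(f)=a+O(\sqrt\varepsilon),\qquad m_H(f_1)-m_G(f_1)=O(\varepsilon).$$
*Every solution of the split model has*
$$m_L(f)=\max\{a,b-a\}+O(\sqrt\varepsilon).$$

*Proof.* Here $g=\bar g(1+\xi)$, and $\bar g$ has a constant value $\bar g_X$ on each $X\in\{G,H,L\}$. Jensen's inequality gives
$$Q(f)\ge(1-C_0\sigma/2)\,|X|\,\bar g_X\,\omega\big(m_X(e)/\bar g_X\big). \tag{5.8}$$

The pair $\big(a-(b-a)1_L,\ (b-a)S\big)$ sums to $f^\dagger$, and its penalty is at most $C\varepsilon|L|$ by (3.3). It is feasible for the joint model, and also for the split model if $b\le2a$. In these cases Lemma 5.2 yields
$$Q(f)+\lambda_1V_1(f_1)\le C\varepsilon|L|.$$
Since $|X|\ge c|L|$, (5.8) gives $m_X(e)=O(\sqrt\varepsilon)$ for all three regions. Lemma 3.3 gives the assertion about $f_1$.

It remains to treat the split model with $b>2a$. We have $|L|/N^3\le\varepsilon^2r/N\le\varepsilon^2$. Thus (5.7) and (5.8) give $m_G(e),m_H(e)=O(\varepsilon)$. By (5.6),
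$$m_L(f)\ge b-a-C\varepsilon.$$

For the reverse inequality, compare with the nonnegative pair $\big(a-a1_L,\ (b-a)S\big)$. Its penalty is $O(\varepsilon|L|)$, and its sum is $f^\flat=f^\dagger+(b-2a)1_L$. With $y_0:=(b-2a)/(a+\gamma)$,
$$\Psi(f^\flat)-\Psi(f^\dagger)=|L|\big((a+\gamma)\omega(y_0)+O(\sigma)\big).$$
Lemma 5.2 and (5.8) now give
$$\omega\big(m_L(e)/(a+\gamma)\big)\le\omega(y_0)+C\varepsilon.$$
Since $\omega$ is convex and $\omega'(y_0)>0$, it follows that $m_L(e)\le b-2a+C\varepsilon$. □

The contrast recovery coefficient used in [16], evaluated for the lesions against their surroundings, is
$$\mathrm{CRC}=\frac{m_L(f)/m_H(f)-1}{a/b-1}.$$
For $A=I$ under (5.4), it converges in probability to $1$ in the joint model and to $\min\{1,1/(R-1)\}$ in the split model, where $R=b/a$. At contrast $5:1$, the split model recovers one quarter of the lesion contrast.

## 6. A Lower Bound for the Fixed-point Algorithm

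We finally consider [16, Algorithm 4.1], with the metric specified in [16, (4.10)]. Start from $f_1^0,f_2^0>0$ and dual variables $z_1^0=z_2^0=0$. With $f^k:=f_1^k+f_2^k$ and positive step sizes $\beta_i,\mu_i^k$, one iteration computes, for $i=1,2$,
$$\begin{aligned}
z_i^{k+1}&=\Pi_i\big(z_i^k+\mu_i^kB_if_i^k\big),\\
q_i^k&=\nabla\Psi(f^k)+B_i^\top(2z_i^{k+1}-z_i^k),\\
w_i^k&=f_i^k\big(1-\beta_iq_i^k/s\big).
\end{aligned}\tag{6.1}$$
Here $\Pi_i$ projects at each voxel onto the ball of radius $\lambda_i$, and products and quotients are componentwise. The next primal iterate is the projection of $(w_1^k,w_2^k)$ onto $\{f_1+f_2\ge0\}$ in the diagonal metric with entries $s/(\beta_if_i^k)$. If both $w_i^k$ are positive, this projection leaves them unchanged.

We shall use the elementary relations
$$\nabla\Psi(f)=s-A^\top\frac{g}{Af+\gamma},\qquad \|B_i^\top(2z_i^{k+1}-z_i^k)\|_\infty\le12d^2\lambda_i. \tag{6.2}$$
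The identification of limits below follows the usual argument for EM iterations [10, 15].

**Proposition 6.1.** *If $\beta_i(1+12d^2\lambda_i/\min s)<1$ for $i=1,2$, then both components remain positive. If, in addition, the $\mu_i^k$ have positive limits and the primal and dual iterates converge, then the primal limit solves the split model.*

*Proof.* By (6.2), $\beta_iq_i^k/s<1$, so positivity follows by induction. In the limit, the first line of (6.1) shows that $B_i^\top z_i\in\lambda_i\partial V_i(f_i)$. The third shows that $f_iq_i=0$, where $q_i=\nabla\Psi(f)+B_i^\top z_i$.

If $q_i(x)<0$, the positive numbers $f_i^k(x)$ eventually grow geometrically, contradicting convergence. Thus $q_i\ge0$. These are the optimality conditions of the split model. □

Under the hypotheses of this proposition and of Theorem 5.2, a convergent run therefore has the lesion level of the split model. Our last result does not assume convergence. Let $J^*$ be the optimal value of the joint model.

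**Theorem 6.1.** *Fix $d,N,t,R,\gamma$ and an injective system matrix $A$. There is an image $f^\dagger\in\mathcal F_R$ with the following property. Take $g=Af^\dagger+\gamma$ and any positive starting pair. There is $\lambda_0>0$ such that, for*
$$0<\lambda_1<\lambda_0,\qquad \lambda_2=t\lambda_1,\qquad \beta_1=\beta_2\in(0,1]$$
*and arbitrary $\mu_i^k>0$, both components remain positive and are bounded independently of the step sizes. Moreover, for every $k$,*
$$J(f_1^k,f_2^k)-\Psi(f^\dagger)\ \ge\ \tfrac12\rho_d(N,t,R)\,\big(J^*-\Psi(f^\dagger)\big)>0. \tag{6.3}$$

*Proof.* Write $\rho=\rho_d(N,t,R)$, and choose $f^\dagger\in\mathcal F_R$ with $I_t^+(f^\dagger)\ge\frac34\rho I_t(f^\dagger)$. By injectivity, $f^\dagger$ is the unique minimizer of the coercive function $\Psi$ on $\{f\ge0\}$. As $I_t(f^\dagger)>0$,
$$0<J^*-\Psi(f^\dagger)\le\lambda_1I_t(f^\dagger). \tag{6.4}$$

Let $J^+$ be the optimal value of the split model. Then $J^+-\Psi(f^\dagger)\le\lambda_1I_t^+(f^\dagger)$. As $\lambda_1\to0$, the split reconstructions therefore converge to $f^\dagger$. Their components are bounded, and each cluster point is a nonnegative decomposition of $f^\dagger$. Since $\Psi\ge\Psi(f^\dagger)$, it follows that
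$$\liminf_{\lambda_1\to0}\frac{J^+-\Psi(f^\dagger)}{\lambda_1}\ge I_t^+(f^\dagger).$$
Together with (6.4), this shows that for small $\lambda_1$, inequality (6.3) holds for every nonnegative pair.

It remains to prove positivity and boundedness. Write $\beta=\beta_1=\beta_2$, and set
$$U:=\max\{\langle s,f^0\rangle,2\langle g,1\rangle\},\qquad \theta:=\frac{\gamma}{U+\gamma}.$$
Decrease $\lambda_0$ so that $12d^2\lambda_i\le\frac12\theta\min s$ for $i=1,2$. Suppose that $f_1^k,f_2^k>0$ and $\langle s,f^k\rangle\le U$. Then $Af^k\le U$ and $g\ge\gamma$, so (6.2) gives $q_i^k/s\le1-\theta/2$. Hence $f_i^{k+1}=w_i^k>0$.

Also, $\langle f^k,\nabla\Psi(f^k)\rangle\ge\langle s,f^k\rangle-\langle g,1\rangle$. Therefore
$$\langle s,f^{k+1}\rangle=\langle s,f^k\rangle-\beta\sum_i\langle f_i^k,q_i^k\rangle\le(1-\beta/2)\langle s,f^k\rangle+\beta\langle g,1\rangle\le U.$$
This completes the induction. □

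For $d\ge2$, fixed $R>2$ and $t=\sqrt N$, the factor in (6.3) has order $\sqrt N$. In particular, for large $N$ no cluster point solves the joint model. No larger order is possible for the gap between the models: replacing the decomposition of a joint solution by its best nonnegative one gives
$$J^+-\Psi(f^\dagger)\le\rho_d(N,t,\infty)\big(J^*-\Psi(f^\dagger)\big).$$

Theorem 6.1 includes the step sizes $\beta_1=\beta_2=1$ and the varying dual steps used in the experiments of [16]. Since the iterates are bounded uniformly, it also includes small constant steps that satisfy the inequalities of [16, Theorem 5.2] at every iteration. The freezing of the preconditioner in that theorem therefore cannot be dropped.

## 7. Conclusions

Nonnegative components cost ICTV at most a factor $2$ in one dimension. In higher dimensions the worst-case factor has order $1+\delta\min\{t,N/t\}$, with a threshold at contrast $2:1$. Above this threshold the split model can lose a fixed fraction of cold-lesion contrast, and the dynamic EM-type iteration can fail to solve the joint model.

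These are worst-case results, and we do not claim that the phantom tested in [16] is affected. The obstruction in Theorem 5.1 holds for general system matrices, but we have proved the matching recovery by the joint model only for $A=I$. Frozen preconditioners, and those that stay positive definite when a component changes sign, are not subject to Theorem 6.1. For preconditioners built from shifted components $f_i+\kappa$, Corollary 3.1 gives the least shift that keeps the loss in the penalty bounded.
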